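# No sequential algorithm computes approximate dynamic user equilibria in queuing networks with two origins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article asks whether the dynamic user equilibrium (DUE) problem with route choice can be solved in the order of departure times, as it can on parallel roads. We consider acyclic networks with a first-in first-out buffer at the entrance of every link, and we allow each driver a fixed additive tolerance $\varepsilon$. With two origins and many destinations, the answer is negative in three senses. There is a network with bounded travel times in which demand arbitrarily far in the future dictates the first route choices of every $\varepsilon$-equilibrium. There is a network with periodic demand and growing queues that has equilibria, but no computable $\varepsilon$-equilibrium. On one fixed network, with queues that may grow with the horizon, finding an $\varepsilon$-equilibrium for a given finite demand profile is PPAD-hard. These results also hold in the cell transmission model with Courant number one and a small time step. Conversely, on a fixed network that has an equilibrium with travel times below a fixed bound, a two-pass algorithm finds an $\varepsilon$-equilibrium in time linear in the horizon.

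## 1. INTRODUCTION

The *dynamic user equilibrium* (DUE) extends Wardrop's principle (*1*) to time-varying traffic: every driver takes a route that is quickest given the congestion that he or she will actually meet. It is usually written as a variational inequality over the whole horizon (*2, 3*), with traffic described by Vickrey's queues (*4*) or by the *cell transmission model* (CTM) (*5*). Equilibria exist in general networks with a buffer on each link (*6, 7*).

In special networks the horizon can be treated one departure time after another. Lespiau, Samaranayake and Bayen (*8*) study parallel CTM roads at Courant number one. They show that later demand does not affect earlier vehicles, and they reduce the DUE to a sequence of static problems. Forward constructions are also known for a single origin (*7, 9, 10, 11*), with uniqueness of the travel times for one destination and constant inflow (*12*). A related structure exists in unidirectional networks (*13*).

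Much less is known with several origins. Equilibria need not be unique (*14*), and the condition used in (*8*) fails. One may still hope that the influence of the future fades, so that a forward method with enough look-ahead is approximately correct. Rolling horizon methods (*15*) rely on this hope.

The contribution of this article is to show that no such method exists, already for two origins and a fixed tolerance.

- No finite look-ahead suffices, even if travel times are bounded and each origin-destination (OD) pair has at most two paths (Theorem 4.1).
- If queues can grow, then even full knowledge of a periodic demand does not help. There is an instance on which no algorithm, whatever its running time, can list the route choices of an approximate equilibrium (Theorem 4.2).
- If queues can grow, the finite horizon problem is PPAD-hard on one fixed network (Theorem 4.3).

The second origin is necessary for all three results (Proposition 5.1). Unbounded travel times are necessary for the second, and for the third unless PPAD problems can be solved in polynomial time (Theorem 5.1).

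Earlier hardness results for flows over time include decision problems about instantaneous equilibria (*16*) and a bounded-cost flow problem on a fixed graph (*17*). Exact competitive equilibria can be uncomputable (*18*), but in that setting approximate ones can be found by search. Here the approximate equilibria themselves are uncomputable. We borrow three ideas. Two-way choices serve as gates, as in the hardness proofs for Nash equilibria (*19*). A machine configuration is encoded in one integer, following Minsky (*20*) and Conway (*21*). Local constraints force every solution to be uncomputable, as in nonrecursive tilings (*22*).

Section 2 presents the model. Section 3 shows that equilibria can carry signals both forward and backward in time without loss. Section 4 derives the three lower bounds, and section 5 gives the algorithms.

## 2. PRELIMINARIES

### Notations

**Constants**

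| Symbol | Meaning |
|---|---|
| $F_e,\ \tau_e$ | Capacity and free flow time of link $e$ |
| $D_{od}(t)$ | Demand rate from origin $o$ to destination $d$ |
| $\varepsilon$ | Tolerance on the travel time |

**Sets**

| Symbol | Meaning |
|---|---|
| $\mathscr P_{od}$ | All directed paths from $o$ to $d$ |
| $\mathbb N$ | $\{0,1,2,\dots\}$ |

**Variables**

| Symbol | Meaning |
|---|---|
| $h_p(t),\ H_p(t)$ | Departure rate on path $p$, and its integral from $0$ to $t$ |
| $A_e(t),\ B_e(t)$ | Cumulative inflow and outflow of link $e$ |
| $T_e(t),\ T_p(t)$ | Exit time from link $e$ or path $p$ when entering at $t$ |

We write $[u]=\min(1,\max(0,u))$.

### Dynamics model

**Assumption 2.1** *The network is finite, acyclic and empty at time $0$. Each link is an unbounded first-in first-out (FIFO) buffer followed by a homogeneous road with a trapezoidal fundamental diagram. The numbers $F_e$ and $\tau_e$ are positive rationals.*

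**Assumption 2.2** *The demand rates take finitely many rational values and are constant on the intervals of a grid with rational spacing.*

A buffer releases at most the capacity of its road, and the next buffer accepts all vehicles. The road therefore stays in free flow, and the link is a Vickrey queue:

$$B_e(t+\tau_e)=\min_{0\le s\le t}\{A_e(s)+F_e(t-s)\},\tag{1}$$

$$T_e(t)=\tau_e+\max_{0\le s\le t}\Big\{s+\frac{A_e(t)-A_e(s)}{F_e}\Big\}.\tag{2}$$

The function $T_p$ is the composition of the $T_e$ along $p$. We call $T_e(t)-\tau_e$ the *clearing time* of the buffer at time $t$. While the buffer is busy, each unit of inflow raises its clearing time by $1/F_e$.

**Definition 2.1 (FIFO discretization)** *Let $\Delta t$ divide all free flow times and the spacing of the demand grid. In each step, every buffer releases the smaller of its content and $F_e\Delta t$. Released vehicles reach the end of the link $\tau_e/\Delta t$ steps later. Vehicles that join a buffer in different steps leave it in that order. A probe is a test vehicle that waits like any other but uses no capacity.*

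The CTM with Courant number one (Requirement 3.2 of (*8*)) is a FIFO discretization when the buffer is counted as the first cell of its link.

### Problem definition

**Definition 2.2 ($\varepsilon$-DUE)** *An allocation is a family of measurable rates $h_p\ge0$ with $\sum_{p\in\mathscr P_{od}}h_p=D_{od}$. It is an $\varepsilon$-DUE if, for almost every $t$ and every $p\in\mathscr P_{od}$,*

$$h_p(t)>0\ \Rightarrow\ T_p(t)\le\min_{q\in\mathscr P_{od}}T_q(t)+\varepsilon.\tag{3}$$

*A DUE is a $0$-DUE.*

**Definition 2.3 (Computable allocation)** *An allocation is computable if some algorithm, given $p$ and an integer $t$, returns $H_p(t)$ to within $1/200$.*

This requirement is deliberately weak. Any method that outputs the split ratios step after step meets it, and no bound is placed on the work done between two outputs.

PROBLEM STATEMENT: Given a network, a demand profile and $\varepsilon>0$, compute an $\varepsilon$-DUE.

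### Stability of the travel time

**Lemma 2.1** *Fix a network and a bound on the demand rates. There is a constant $C$, independent of the horizon, with the following property. If $|H_p-\tilde H_p|\le\eta$ for all paths and times, then $|T_p-\tilde T_p|\le C\eta$. If instead $\tilde H$ is loaded in a FIFO discretization, every vehicle or probe that departs on $p$ in the step containing $t$ arrives within $C(\eta+\Delta t)$ of $T_p(t)$.*

*Proof:* Let $A_{e,p}$ and $B_{e,p}$ be the parts of $A_e$ and $B_e$ due to path $p$. By FIFO,

$$B_{e,p}(t)=A_{e,p}(s)\quad\text{whenever}\quad A_e(s)=B_e(t).\tag{4}$$

Link inflow rates are bounded by the demands and the upstream capacities, so $O(\Delta t)$ vehicles join a buffer in one step. In a FIFO discretization, (1) holds at the grid points, and the order of vehicles changes only within one step. Hence (1), (2) and (4) hold there up to $O(\Delta t)$. In the continuous case, set $\Delta t=0$.

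Suppose that the curves $A_{e,p}$ of the two loadings differ by at most $\xi$. By (1), the curves $B_e$ differ by $O(\xi+\Delta t)$. If $s$ and $\tilde s$ correspond to the same $t$ in (4), it follows that $|A_e(s)-A_e(\tilde s)|=O(\xi+\Delta t)$. All the $A_{e,p}$ are nondecreasing, so

$$|A_{e,p}(s)-A_{e,p}(\tilde s)|\le|A_e(s)-A_e(\tilde s)|.$$

Thus the curves $B_{e,p}$ differ by $O(\xi+\Delta t)$.

By induction in topological order, all cumulative curves differ by $O(\eta+\Delta t)$. By (2), so do the link exit times, which are also Lipschitz in $t$. Composition along $p$ gives the result. ∎

**Corollary 2.1** *A DUE exists, also on an infinite horizon.*

*Proof:* For bounded demands on a finite horizon and any number of OD pairs, existence is proved in (*7*). Take equilibria for the demand cut off at times $1,2,\dots$. Their curves $H_p$ are uniformly Lipschitz, so a subsequence converges locally uniformly. The value $T_p(t)$ depends only on the departures before $T_p(t)$, and (2) bounds it locally, independently of the allocation. By Lemma 2.1, the $T_p$ also converge locally uniformly. The conditions $\int_0^t(T_p-\min_qT_q)\,dH_p=0$ therefore pass to the limit. ∎

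## 3. SIMULATION OF CIRCUITS BY EQUILIBRIA

### Register systems

Time will be divided into periods of length $P$, called *days*. Day $k$ is $[kP,(k+1)P)$, and *local time* is measured from its start. A *clock* is a map $\varphi:\mathbb N\to\mathbb N$ with $\varphi(0)=0$ and increments in $\{1,2,3\}$.

**Definition 3.1 (Register system)** *A register system consists of finitely many registers and terms. Each register is attached to one of two origins and is the output of at least one term. Each term has an input register $j$ and an output register $i$, attached to different origins. It also has a rational bias $\beta$, a sign, and one of three kinds. The kind determines the days $k$ on which the term is active and the day $r$ that it then reads.*

- *A direct term has a shift $\delta\in\{0,1\}$. It is active on an arbitrary set of days and reads $r=k+\delta$.*
- *An advance term has a clock with $\varphi(1)\ge2$. It is active every day and reads $r=\varphi(k)$. It must be the only term with output $i$.*
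- *A delay term has a clock. For each $r\in\mathbb N$, it is active on day $k=\varphi(r)+1$ and reads day $r$.*

*The clocks and the active days of the direct terms form the schedule.*

**Definition 3.2 ($\varepsilon$-solution)** *An $\varepsilon$-solution gives each term $\alpha$ values $y_\alpha(k)\in[0,1]$, equal to zero on inactive days. Let $x_i(k)$ be the sum of the $y_\alpha(k)$ over the terms with output $i$. On an active day, $y_\alpha(k)$ must be within $\varepsilon$ of*

$$[\beta+X/32]\ \ \text{(positive sign)}\qquad\text{or}\qquad1-[\beta+X/32]\ \ \text{(negative sign)},\tag{5}$$

*where $X=x_j(r)/2$ for a delay term and $X=x_j(r)$ otherwise.*

**Theorem 3.1 (Simulation)** *For every register system there is an acyclic network with two origins and at most three paths per OD pair, which does not depend on the schedule. For every schedule there is a demand profile such that every $\varepsilon$-DUE with $\varepsilon\le1$ yields an $\varepsilon$-solution of the form*

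$$y_\alpha(k)=H_{p_\alpha}(kP+2)-H_{p_\alpha}(kP+1),$$

*for fixed paths $p_\alpha$. Moreover:*

1. *The demand on day $k$ depends only on which terms are active that day and on the increments $\varphi(k+1)-\varphi(k)$.*
2. *If the demand is cut off after day $K-1$, then (5) still holds whenever $k,r<K$.*
3. *If all terms are direct, each OD pair has at most two paths and travel times are at most $2P$ under every allocation.*

*Interpretation:* Drivers from one origin choose a road according to a queue that they will meet later. On their way they delay a platoon from the same origin, which in turn changes a queue met by drivers from the other origin. The traffic dynamics are causal, but each choice carries information from the later queue to the earlier one.

*Proof:* Let $n$ be the number of terms. Choose integers, in this order:

- $W\ge n+1+4\max|\beta|$ and $L=10(W+2)$;
- $G\ge4L$, so large that $(G+2W)(1-0.9^n)\le G-n-nL$;
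- $S=2G$ and $P\ge10S$.

For each term, set $\lambda_1=0$ and $\lambda_0=W-1+16\beta/5$. Then $0\le\lambda_0\le2W$. We put $\delta=0$ for advance and delay terms.

**a) The network**

Each register $i$ has two links $U_i$ and $\bar U_i$ from its origin to new nodes $u_i$ and $\bar u_i$. They have capacity $10$ and free flow time $1$. Each term, with input $j$ and output $i$, has its own nodes $q_0,q_1,v,d$ and the links of Table 1. The constant $a$ is defined in b).

TABLE 1: Links of a term.

| Link | From | To | Capacity | Free flow time |
|---|---|---|---|---|
| $Q_\sigma$, $\sigma=0,1$ | $u_i$ or $\bar u_i$ | $q_\sigma$ | $1$ | $1$ |
| $Z_1$ | $q_1$ | $v$ | $1$ | $S+W-G-2+\delta P$ |
| $Z_0$ | $q_0$ | $d$ | $1$ | $S+W-G-1+\delta P$ |
| $R$ | $u_j$ | $v$ | $10$ | $S-a$ |
| $V$ | $v$ | $d$ | $5$ | $1$ |

For a positive sign, $Q_1$ starts at $u_i$ and $Q_0$ at $\bar u_i$. For a negative sign they are exchanged. The origin of $i$ reaches $d$ by *road 1*, through $Q_1,Z_1,V$, and by *road 0*, through $Q_0,Z_0$. We let $p_\alpha$ be the road that uses $U_i$.

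For a delay term, $R$ is replaced by three consecutive links:

- $R'$, with capacity $10$ and free flow time $S-a$;
- $R^\circ$, with capacity $20$ and free flow time $1$;
- $R''$, with capacity $10$ and free flow time $P-(S+3)/2$.

A connector with capacity $100P$ and free flow time $1$ joins the origin of $i$ to the tail of $R^\circ$. This gives that origin a third path to $d$.

**b) The demand**

Each of the following groups departs at a constant rate during the stated interval of local time.

• *Fillers.* Consider one link $U_i$ or $\bar U_i$, and number the $Q$-links that follow it $l=1,2,\dots$. Let $\lambda^{(l)}$ be the value $\lambda_\sigma$ of the $l$-th one, and define

$$s_1=0,\qquad f_l=G+\lambda^{(l)}-s_l,\qquad s_{l+1}=s_l+f_l/10.\tag{6}$$

Every day, a volume $f_l$ departs during $[(l-1)/n,\,l/n)$ for the head of the $l$-th link. Since $s_{l+1}\le0.9s_l+0.1(G+2W)$, the choice of $G$ gives

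$$s_l\le G-n-nL\qquad\text{for } l\le n+1.\tag{7}$$

• *Choosers.* On each active day of a term, a unit volume departs during $[1,2)$ from the origin of $i$ for $d$.

• *Messengers.* Every day and for each term, a volume $L$ departs from the origin of $j$ for $d$. Different terms use different subintervals of $[2,3)$ of length $1/n$. We set $a=1+m/10$, where $m$ is the daily volume of the fillers and of the earlier messengers on $U_j$. By (7), $a\le G+1<S$.

• *Night traffic,* for an advance term only. On day $k$, a volume $2(\varphi(k+1)-\varphi(k))P-2G-\lambda_0-1$ departs during $[3,4)$ from the origin of $i$ for $d$.

• *Pacers,* for a delay term only. They travel from the origin of $i$ to the head of $R^\circ$. On day $k$ they depart at rate $10$ during $[0,2S)$. An extra volume $20S$ departs during $[0,1)$. Another extra volume $20(\varphi(k+1)-\varphi(k))P-40S-L$ departs during $[2S,2S+1)$.

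Each $u_i$ and $\bar u_i$ is reachable from one origin only, and $i$ and $j$ have different origins. Hence fillers, messengers and pacers each have a single path. Property 1 is clear from the construction.

**c) Facts that hold for every allocation**

Suppose that $U_i$ or $\bar U_i$ is empty at the start of a day. Its first filler keeps it busy until local time $G/10\ge4$ at least. A vehicle that departs before local time $4$ therefore leaves it at local time

$$1+\tfrac1{10}\,(\text{volume ahead of it on that day}).\tag{8}$$

By (7), fillers, choosers and messengers have left by local time $G+1$. Night traffic has volume at most $6P$ and has left by $G+1+0.6P<P$. By induction, (8) holds on every day.

The $l$-th filler reaches its $Q$-link at rate $10$, from local time $1+s_l$ on. For a direct or delay term, (6) shows that $Q_\sigma$ is then busy until local time $G+1+\lambda_\sigma$. The choosers arrive no later than this, and the buffer empties before the day ends.

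Let $w_\sigma(t)$ be the volume that has departed for $d$ on road $\sigma$ since the start of the day. A chooser departing at time $t$ on day $k$ finds at $Q_\sigma$ the clearing time

$$c_\sigma(t)=kP+G+1+\lambda_\sigma+w_\sigma(t).\tag{9}$$

The links $Z_\sigma$ are fed by links of capacity one and never have a queue. For a term of any kind, with $c_\sigma$ the clearing time found at $Q_\sigma$, a vehicle on road 1 thus reaches $v$ at time

$$c_1+S+W-G-1+\delta P.\tag{10}$$

If $\omega$ is its waiting time at $V$, the arrival times on the two roads satisfy

$$T_1-T_0=c_1-c_0+\omega.\tag{11}$$

**d) The messengers**

From now on the allocation is an $\varepsilon$-DUE with $\varepsilon\le1$. The choosers on $U_j$ on day $r$ have total volume $x=x_j(r)\le n$. Index the vehicles of a messenger platoon by $\mu\in[0,L]$. By (8), vehicle $\mu$ leaves $U_j$ at local time $a+(x+\mu)/10$.

• *Direct and advance terms.* The link $R$ has no queue, so vehicle $\mu$ reaches $v$ on day $r$ at local time $S+(x+\mu)/10$.

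• *Delay terms.* By (9), road 0 takes at most $S+3W+2\le2S$. The third path takes at least $P-S>2S+1$, so it is not used.

Suppose that the clearing time of $R^\circ$ at local time $1$ of day $r$ is $\varphi(r)P+1$. This is true for $r=0$. The first extra volume keeps $R^\circ$ busy during $[1,2]$. At a local time $t\in[2,2S+1]$, the clearing time is

$$\varphi(r)P+1+S+\frac{t-1}2+\frac{\text{messenger volume already entered}}{20},\tag{12}$$

which is at least $rP+t$. The buffer thus stays busy until the second extra volume arrives, at a rate above $20$. The total inflow of the day is $20(\varphi(r+1)-\varphi(r))P$, so the supposition holds on day $r+1$.

Vehicle $\mu$ enters $R^\circ$ at local time $t=S+(x+\mu)/10$. By (12), it leaves at time $\varphi(r)P+(3S+3)/2+x/20+\mu/10$. The platoon has rate $10$ and does not queue at $R''$. It reaches $v$ on day $\varphi(r)+1$.

In all cases, with $X$ as in Definition 3.2, the platoon reaches $v$ at rate $10$ during the local interval

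$$S+X/10+[0,\,L/10].\tag{13}$$

The link $V$ receives at most one platoon per day, and a rate of at most $1$ from $Z_1$. Its queue is at most $0.6L$ and drains at rate at least $4$ after the platoon. Hence

$$0\le\omega\le L,\quad\text{and the buffer of }V\text{ is empty outside the local interval }[S,S+L].\tag{14}$$

**e) The route choice**

We use the following observation twice.

(∗) *Suppose that $T_1-T_0=\text{const}+\kappa w_1-w_0$ on a departure interval, with $\kappa>0$. If $T_1-T_0>\varepsilon$ at the end of the interval, then road 1 received nothing during it. If $T_1-T_0<-\varepsilon$ at the end, then road 0 received nothing.*

Indeed, while $T_1-T_0>\varepsilon$, road 1 is unused and $T_1-T_0$ is nonincreasing. The difference therefore cannot enter the region above $\varepsilon$, and it was there from the start. The second case is symmetric.

For an advance term, we prove in f) that (9) is replaced by

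$$c_\sigma(t)=\varphi(k)P+G+1+\lambda_\sigma+e_\sigma+w_\sigma(t),\qquad e_0=-e_1,\quad|e_1|\le\varepsilon/2,\tag{15}$$

where $e_\sigma$ depends only on the day. For the other kinds, put $e_\sigma=0$.

By (10), a chooser on road 1 reaches $v$ at local time $S+W+e_1+w_1$. This happens on the day on which the messengers of day $r$ arrive there. By the choice of $W$ and $L$, it lies within the interval (13).

The buffer of $V$ was empty at the start of (13). Since then it has received messengers at rate $10$ and a volume $w_1$ from $Z_1$, and it has served at rate $5$. For an advance term, the previous night traffic has passed $v$ by local time $S+W-G+e_1<S$ and does not contribute. Therefore

$$\omega=\big(W+e_1+w_1-X/10\big)+w_1/5.$$

Substituting in (11) gives

$$T_1-T_0=\tfrac{11}5w_1-w_0-\tfrac1{10}X+W-\lambda_0+3e_1.$$

At local time $2$ we have $w_0=1-w_1$, and the definition of $\lambda_0$ yields

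$$T_1-T_0=\tfrac{16}5\big(w_1-\beta-X/32\big)+3e_1.\tag{16}$$

If $|T_1-T_0|\le\varepsilon$, then $w_1$ is within $\frac5{16}\cdot\frac52\varepsilon\le\varepsilon$ of $\beta+X/32$. If $T_1-T_0>\varepsilon$, then $w_1=0$ by (∗), and (16) gives $\beta+X/32\le\varepsilon$. If $T_1-T_0<-\varepsilon$, then $w_1=1$ and $\beta+X/32\ge1-\varepsilon$.

In each case $|w_1-[\beta+X/32]|\le\varepsilon$. The value $y_\alpha(k)$ is $w_1$ for a positive sign and $1-w_1$ for a negative sign. This proves (5).

**f) The night traffic**

It remains to prove (15). An advance term is the only term of its register, so both its fillers arrive at local time $1$. We show by induction on $k$ that the clearing time of $Q_\sigma$ at that moment is $\varphi(k)P+1+e_\sigma$, with $e_\sigma$ as in (15). This holds on day $0$ with $e_\sigma=0$.

The buffer then stays busy while the vehicles of day $k$ arrive. For $k\ge1$ this follows from $\varphi(k)\ge k+1$. For $k=0$, a vehicle with a night volume $y$ ahead of it on its road arrives by local time $G+1+y/10$, when the clearing time is at least $G+1+y$. Thus (15) holds for both the choosers and the night traffic of day $k$. At the end of the night,

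$$c_0+c_1=2\varphi(k+1)P+2.\tag{17}$$

At the start of the night, $|c_1-c_0|\le\varepsilon+\lambda_0+1\le L$. By (11) and (14), the road with the larger $c_\sigma$ is unused whenever $|c_1-c_0|>L+1$. So $|c_1-c_0|\le L+1$ throughout the night.

Consider the departure interval of the last $L+1$ units of night traffic. On it, (17) shows that $c_1$ is within $L+1$ of $\varphi(k+1)P+1$. By (10), road 1 reaches $v$ at a local time within $L+1$ of $S+W-G$, hence in $[0,S)$. By (14), $\omega=0$, so $T_1-T_0=c_1-c_0$ on this interval.

If $c_1-c_0>\varepsilon$ at the end, then by (∗) all $L+1$ units took road 0. This would leave $c_1-c_0\le0$, a contradiction. The case $c_1-c_0<-\varepsilon$ is symmetric. Hence $|c_1-c_0|\le\varepsilon$ at the end of the night, and (17) completes the induction.

**g) The remaining properties**

The proof of (5) for the days $k$ and $r$ used only the presence of the demand up to these days, together with bounds that hold whatever comes later. This gives property 2. If all terms are direct, there is no third path, and c) and (14) hold for every allocation. Adding the waiting times and free flow times along any path then gives less than $2P$. This is property 3. ∎

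### Circuits

**Definition 3.3 (Circuit)** *A circuit is a finite list of variables $z:\mathbb N\to[0,1]$. Each variable has one equation, of one of the forms*

$$z(k)=\Big[\beta+\sum_s m_s\,\chi_s(k)\,\ell_s(k+\delta_s)\Big],\tag{18}$$

$$z(k)=z'(\varphi(k)),\tag{19}$$

$$z(\varphi(k)+1)=z'(k).\tag{20}$$

*Here $\beta$ is rational, the $m_s$ are positive integers and $\delta_s\in\{0,1\}$. Each $\ell_s$ is a variable or one minus a variable, and $\chi_s:\mathbb N\to\{0,1\}$ is a mask. The map $\varphi$ is a clock, with $\varphi(1)\ge2$ in (19). The masks and the clocks form the schedule.*

A constant is obtained from (18) with a zero mask.

**Corollary 3.1** *For every circuit there are a network as in Theorem 3.1 and an $\varepsilon>0$, both independent of the schedule, with the following property. For every schedule there is a demand under which every $\varepsilon$-DUE satisfies all the equations up to an error $\eta=1/100$. Each $z(k)$ is the volume sent on a fixed path during $[kP+1,kP+2)$. Properties 1–3 of Theorem 3.1 carry over, the last one when only (18) is used.*

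*Proof:* Each variable $z$ becomes a register attached to the first origin, with a single positive term. This term reads an auxiliary register $x_z$ attached to the second origin.

A direct term produces $z'/32$ with positive sign and bias $0$. It produces $(1-z')/32$ with negative sign and bias $31/32$.

- For (18), give $x_z$, for each $s$, $1024\,m_s$ such terms with shift $\delta_s$, active when $\chi_s=1$. The term of $z$ is direct, with shift $0$ and bias $\beta$, and is always active.
- For (19), give $x_z$ $1024$ terms $z'(k)/32$. The term of $z$ is an advance term with bias $0$.
- For (20), give $x_z$ $2048$ terms $z'(k)/32$. The term of $z$ is a delay term with bias $0$.

The error is at most $(1+32\sum_sm_s)\varepsilon$ in the first case and $33\varepsilon$ in the other two. It is below $\eta$ for small $\varepsilon$. ∎

Errors do not accumulate along a chain of copies, because for $b\in\{0,1\}$

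$$|u-b|\le1/3\ \Rightarrow\ [3u-1]=b.\tag{21}$$

## 4. LIMITS OF SEQUENTIAL COMPUTATION

### Dependence on future demand

**Theorem 4.1 (No finite look-ahead)** *There are an acyclic network with two origins and at most two paths per OD pair, a tolerance $\varepsilon>0$, a path $p$ and a demand $D$ of period $P$ with the following property. For every $N\ge1$ and $b\in\{0,1\}$, there is a demand $D^{N,b}$, equal to $D$ except on day $N$, under which every $\varepsilon$-DUE satisfies*

$$|H_p(2)-H_p(1)-b|\le1/100.$$

*Under all these demands, travel times are at most $2P$ for every allocation.*

*Proof:* Take the circuit

$$u(k)=1,\qquad z(k)=\big[-1+3\chi(k)z(k+1)+3\chi'(k)u(k)\big].$$

Let $D$ correspond to $\chi\equiv1$ and $\chi'\equiv0$. To obtain $D^{N,b}$, change the masks on day $N$ only, to $\chi(N)=0$ and $\chi'(N)=b$. Then $|z(N)-b|\le\eta$. By (21) and backward induction, $|z(0)-b|\le\eta$. The other claims follow from properties 1 and 3. ∎

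*Interpretation:* Consider any procedure that fixes the first day's routes after reading a finite part of the demand. The length of that part may depend on what the procedure reads. Run it on $D$, and let $N$ be a day that it has not read. It gives the same answer on $D^{N,0}$ and $D^{N,1}$, and this answer is wrong for at least one of them. Yet no vehicle stays in the network for more than two days. The same failure occurs on finite horizons, by property 2.

### Periodic demand

**Theorem 4.2 (No computable approximate equilibrium)** *There are an acyclic network with two origins and at most three paths per OD pair, a periodic demand and a tolerance $\varepsilon>0$, all with rational data, such that no $\varepsilon$-DUE is computable.*

Equilibria exist by Corollary 2.1. In this instance the demand exceeds the capacity of some links, and their queues grow linearly.

*Proof:* Let $\psi(m)=1$ if the $m$-th program returns $0$ on input $m$. Let $\psi(m)=0$ if it returns anything else, and leave $\psi(m)$ undefined if it does not halt. By the diagonal argument, the partial computable function $\psi$ has no total computable extension.

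By Minsky's theorem (*20*, chapter 14), there is a machine with two counters and two halting states, labeled $0$ and $1$, with the following behavior. Started in state $q_{\rm in}$ with counters $(2^m,0)$, it halts in state $\psi(m)$ whenever this value is defined. Each non-halting state does one of two things:

- it increments a counter and goes to $q'$;
- it tests a counter, and decrements it and goes to $q'$ if it is positive, or goes to $q''$ if it is zero.

Represent the counter values $(n_1,n_2)$ by the *day* $k=2^{n_1}3^{n_2}$. For each state $q$, introduce a variable $z_q$. For $\pi\in\{2,3\}$, introduce two more variables, of the forms (19) and (20):

$$z^+_{q,\pi}(k)=z_q(\pi k),\qquad z^-_{q,\pi}(\pi k+1)=z_q(k).$$

Let $\pi$ be the prime of the counter on which $q$ acts. The equation of $z_q$ is

$$z_q(k)=\begin{cases}
b&\text{halting state }b,\\[2pt]
\big[-1+3z^+_{q',\pi}(k)\big]&\text{increment},\\[2pt]
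\big[-1+3\cdot\mathbf 1_{\pi\mid k}\,z^-_{q',\pi}(k+1)+3\cdot\mathbf 1_{\pi\nmid k}\,z_{q''}(k)\big]&\text{test}.
\end{cases}\tag{22}$$

The masks have period $2$ or $3$, the clocks have constant increments, and the delay terms are active on the days $k\equiv1\pmod\pi$. The demand of Corollary 3.1 therefore has period $6P$.

Fix any $\varepsilon$-DUE. We claim that if the machine halts in state $b$ when started from $(q,k)$, then $|z_q(k)-b|\le\eta$. This is immediate for a halting state. Otherwise, the only quantity read in (22) is within $\eta$ of the value at the next configuration. By induction on the number of remaining steps, that quantity is within $2\eta$ of $b$. The claim follows from (21).

In particular, whenever $\psi(m)$ is defined,

$$\big|z_{q_{\rm in}}(2^{2^m})-\psi(m)\big|\le1/100.$$

If the allocation were computable, we could compute $z_{q_{\rm in}}(2^{2^m})$ to within $1/100$ for every $m$ and round it to $0$ or $1$. This would be a total computable extension of $\psi$, a contradiction. ∎

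### Finite horizon on a fixed network

**Theorem 4.3 (Hardness in the horizon alone)** *There are a fixed acyclic network with two origins and at most three paths per OD pair, a tolerance $\varepsilon>0$, a grid and a finite set of rates for which the following problem is PPAD-hard. Given a finite demand profile with these rates, listed interval by interval, compute the values $H_p(t)$ of some $\varepsilon$-DUE at the integer times of the horizon, to within $1/200$.*

*Proof:* We reduce from Pure-Circuit, which is PPAD-complete (*23*, Theorem 2.1). An instance is a set of gates, possibly with cycles, in which every node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

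**a) Layout.** Let there be $N\ge2$ gates. Arrange the days $\langle g,g'\rangle=gN+g'$, for $1\le g,g'\le N$, in a square with rows $g$ and columns $g'$. Use the horizon $K=N^2+N+1$ days. On a day $k$ of the square, the value of a variable on any neighboring day of the square is available up to an error $\eta$:

- day $k+1$, by a shift;
- day $k-1$, by (20) with $\varphi(k)=k$;
- day $k+N$, by (19) with $\varphi(k)=k+\min(k,N)$;
- day $k-N$, by (20) with $\varphi(k)=k+\min(k,N-1)$.

**b) Circuit.** Take variables $I_1,I_2$ for the inputs and $O_1,O_2$ for the outputs, together with

$$z_{\rm nor}=[-4+3(1-I_1)+3(1-I_2)],\qquad z_1=[6I_1-1],\qquad z_2=[6I_1-4].$$

Each of $I_1,I_2,O_1,O_2$ has an equation $[-1+3\sum_s\chi_s\ell_s]$. The sum runs over a fixed list of sources: these seven variables on the same day, and the variable itself on the four neighboring days. At most one mask is on each day, and we say that the variable *copies* the selected source. The circuit does not depend on the instance, which enters only through the schedule:

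- On day $\langle g,g\rangle$, the variable $O_1$ copies $z_{\rm nor}$ if gate $g$ is a NOR gate. If it is a PURIFY gate, $O_1$ and $O_2$ copy $z_1$ and $z_2$.
- Elsewhere in row $g$, each $O_s$ copies its value on the neighboring day closer to the diagonal.
- If input $t$ of gate $g'$ is output $s$ of gate $g$, then $I_t$ copies $O_s$ on day $\langle g,g'\rangle$. Elsewhere in column $g'$, it copies its value on the neighboring day closer to row $g$.

The demand has size $O(N^2)$ and is computed in polynomial time.

**c) Decoding.** We know $O_s(\langle g,g\rangle)$ to within $1/100$. Give the corresponding node the value $0$ if this estimate is at most $1/10$, the value $1$ if it is at least $9/10$, and $\bot$ otherwise.

Suppose that a node has value $b\in\{0,1\}$ and is input $t$ of gate $g'$. Applying (21) along the row and then along the column shows that $I_t(\langle g',g'\rangle)$ is within $\eta$ of $b$. The formulas for $z_{\rm nor},z_1,z_2$ then give the outputs required for such inputs.

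Finally, $z_1\ge1-\eta$ if $I_1\ge1/2$, and $z_2\le\eta$ if $I_1\le1/2$. So one output of every PURIFY gate is in $\{0,1\}$, and the decoded values solve the instance. ∎

### The cell transmission model

**Corollary 4.1** *Theorems 4.1–4.3 remain true, with tolerance $\varepsilon/2$, in the CTM with Courant number one and any sufficiently small step $\Delta t$ as in Definition 2.1. Here paths are compared by their average travel time per step, as in (8) of the references. Approximate equilibria with this tolerance exist.*

*Proof:* Extend the discrete split ratios as step functions. By Lemma 2.1, the average arrival time on $p$ is within $C\Delta t$ of $T_p(t)$ for every $t$ in the step. The same holds for its limit at vanishing flow. A discrete $\varepsilon/2$-equilibrium is thus an $\varepsilon$-DUE once $4C\Delta t\le\varepsilon$.

Conversely, average a DUE over each step. A path used in a step is quickest at some time in that step. By Lemma 2.1, the result is a discrete equilibrium with tolerance $O(\Delta t)$. ∎

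## 5. ALGORITHMS

This section shows which features of the counterexamples are necessary. Choose an integer $M$ such that all capacities and demand rates are multiples of $1/M$. Divide the traffic into *packets* of volume $\Delta t/M$, numbered in order of departure. Packets that join a buffer in the same step are served by number. This is a FIFO discretization in which every flow is a whole number of packets per step.

### One origin

The following statement is known in substance (*9, 11*). We include a proof for the present model.

**Proposition 5.1** *On a fixed network with one origin and a fixed finite set of demand rates, an $\varepsilon$-DUE can be computed in one pass, without look-ahead, in time polynomial in the horizon.*

*Proof:* Treat the packets in order. Given the earlier packets, route the next one on a path that reaches each of its nodes as early as possible.

The exit step from a link is nondecreasing in the entry step and in the traffic already assigned. By induction, the earliest arrival step at each node is therefore nondecreasing in the packet number. No packet joins a buffer ahead of an earlier one, so earlier trajectories never change.

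Later packets can only delay a probe. In the final loading, each packet thus arrives no later than a probe sent in its place on any other path to its destination. By Lemma 2.1, the allocation is a $2C\Delta t$-DUE. ∎

### Bounded travel times

**Theorem 5.1 (Two passes suffice)** *Fix a network satisfying Assumption 2.1, with any number of origins. Fix also $\varepsilon>0$, a bound $\Theta$, a grid and a finite set of rates. Consider a demand with these data that admits a DUE in which no vehicle travels longer than $\Theta$.*

1. *If the demand ends at time $K$, an $\varepsilon$-DUE can be computed in $O(K)$ operations.*
2. *If the demand is periodic, there is an eventually periodic $\varepsilon$-DUE whose rates are rational step functions. In particular, it is computable.*

*Proof:* In the given DUE, no waiting time exceeds $\Theta$. Hence every path, used or not, takes at most $\Theta'=\sum_e(\Theta+\tau_e)$. We take $\Delta t$ sufficiently small in terms of the fixed data.

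**a) A finite automaton.** In each step, the automaton reads a *letter*, which lists the number of packets departing on each path. It sends a probe behind these packets on every path and simulates the step. It rejects in two cases:

- a probe has traveled longer than $\Theta'+1$;
- the probe of a path that received packets arrives more than $\varepsilon/2$ after another probe with the same OD pair and departure step.

Packets precede their probes, so only the last $\Theta'+1$ time units of letters, positions and arrival times must be stored. The number of states is therefore finite.

Call a word *valid* if it matches the demand and is never rejected. By Lemma 2.1, a valid word defines an $(\varepsilon/2+2C\Delta t)$-DUE, and hence an $\varepsilon$-DUE.

**b) A valid word exists.** Fix an OD pair, and measure volumes in packets. For a finite number of steps, form an auxiliary flow network with one source per step and one chain of nodes per path. The source of step $m$ sends to the $m$-th node of chain $p$ the volume that the DUE assigns to $p$ in that step. The arcs of each chain carry the cumulative volume, and all chains end in a common sink.

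The supplies are integers. By the integrality theorem for network flows, there is an integer flow in which every arc value is rounded up or down. König's lemma extends this rounding to infinitely many steps.

The resulting word changes each $H_p$ by $O(\Delta t)$. It uses a path only in steps in which the DUE uses it. By Lemma 2.1, all probes arrive within $O(\Delta t)$ of the arrival times of the DUE. The word is therefore valid.

**c) Conclusion.** For part 1, a forward pass records the states reachable without rejection at each step, until the probes sent before time $K$ have arrived. A backward pass extracts a word. Each step costs a constant number of operations.

For part 2, follow a valid infinite word. Some pair formed by the state and the phase of the demand occurs twice. Repeating the letters between the two occurrences gives an eventually periodic valid word. ∎

**Remark 5.1** *The constant in part 1 grows very rapidly with the network, $\Theta$ and $1/\varepsilon$, so this is not a practical algorithm. By Theorem 4.1, its second pass cannot be replaced by any finite look-ahead.*

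## 6. CONCLUSION

In acyclic networks with a FIFO buffer on every link, an approximate DUE can be built in the order of departures when there is one origin. With two origins this is impossible in general, even though the traffic dynamics remain causal. What remains possible depends on the travel times. If they are bounded, a fixed network can be solved by two passes in linear time, and periodic demand admits an eventually periodic approximate equilibrium. If they are not, the finite horizon problem is PPAD-hard on a fixed network, and periodic demand can make every approximate equilibrium uncomputable.

The constructions are worst cases. They use many destinations, time-varying demand, and an additive tolerance imposed on every used path. We do not know whether Theorem 4.2 holds with only two OD pairs, or with constant demand.
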